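# The sample cost of adjusting for many genetic markers when learning directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Gao and Cui (2015) gave a consistency theorem for the Markov equivalence class of a Gaussian directed acyclic graph (DAG) on $p$ gene expressions, estimated after regressing out a fixed number $q$ of genetic markers. In practice $q$ is far larger than the sample size $n$, and the markers are strongly correlated.

**Results:** Suppose that each expression depends on at most $s$ markers, each gene has at most $d$ parents ($2\le d<p$), and the errors are Gaussian and strongly faithful with margin $\lambda$. We give an estimator that recovers the equivalence class with probability at least $1-e^{-cn\lambda^2}$ when
$$n\ge C\Big\{\frac{d+\log p}{\lambda^2}+\frac{d\,(s\log 2q+\log p)}{\lambda}\Big\}.$$
No condition is placed on the marker matrix, the effect sizes or the condition number of the error covariance. The estimator uses best subset regression, which local search can replace under a sparse eigenvalue condition on the markers.

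The marker term is sharp. For $\lambda\le c$ and $q\ge(ds)^3$, every estimator needs order $ds\log q/\lambda$ observations, even with independent Gaussian markers. If also $s\log q\ge\log p$, and either $d\le\log p$ or $s\log q\ge1/\lambda$, the minimax sample size has exact order $\log p/\lambda^2+ds\log q/\lambda$.

## 1 Introduction

Gene networks are often inferred from expression data through a Gaussian graphical model. A genetic variant that acts on two genes makes their expressions dependent even if neither regulates the other. Genetical genomics studies therefore estimate the network after adjusting for marker genotypes.

For undirected graphs, high dimensional markers were treated by Yin and Li (2011), Cai *et al.* (2013) and Chen *et al.* (2016). The last of these is closest to our work on the side of covariates. It shows that adjusting for $s$ active markers out of $q$ adds an error of order only $s\log q/n$ to an estimated precision entry. It assumes eigenvalue bounds for both markers and errors, bounded absolute row sums of the precision matrix, and $s=o(\sqrt{n/\log q})$.

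For directed graphs the target is the completed partially directed acyclic graph (CPDAG), which represents a Markov equivalence class. Without covariates, Kalisch and Bühlmann (2007) proved high dimensional consistency of the PC-algorithm of Spirtes *et al.* (2000). Their argument needs about $d\log p/\lambda^2$ observations, where $d$ bounds the degree and $\lambda$ is the smallest nonzero absolute partial correlation. Colombo and Maathuis (2014) and Nandy *et al.* (2018) treated other algorithms. For polytrees and polyforests the optimal order is $\log p/\lambda^2$ (Wang *et al.*, 2024; Gao *et al.*, 2025). Under equal error variances, Daskalakis *et al.* (2025) obtained bounds free of the condition number.

Gao and Cui (2015) joined the two lines of work. They applied the PC-algorithm to gene-by-gene lasso residuals and obtained the error rate of Kalisch and Bühlmann with $q$ fixed. We know of no CPDAG guarantee in their model for $q>n$, and of no lower bound on what the adjustment costs.

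The difficulty is that a conditional independence test involves a linear combination of many expressions, and this combination may have far smaller variance than any one of them. Marker effects too weak to be found gene by gene can add up in it.

We show that adjustment costs order $ds\log q/\lambda$ observations in the worst case, when $\lambda\le c$, $q\ge(ds)^3$ and $s\log q\ge\log p$. Thus the margin enters the marker cost through $1/\lambda$ rather than $1/\lambda^2$, and the factor $d$ cannot be avoided. For the upper bound we adjust linear combinations of genes instead of single genes. This gives covariance estimates with small relative error in every direction, for any marker matrix. For the lower bound we show that undetected marker effects on $d-1$ common parents can imitate an edge between their two children. Our estimator is not that of Gao and Cui: both stages are changed, although the PC-algorithm can be kept at some cost (Remark 1).

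Section 2 gives the model and the estimator, Section 3 the theoretical results, and Section 4 a discussion. All proofs are in the Supplementary Material at the end.

## 2 Model and estimation

### 2.1 Background

Write $[p]=\{1,\dots,p\}$, and let $\mathcal C(G)$ be the CPDAG of a DAG $G$. The *Markov blanket* of a vertex consists of its parents, its children and the other parents of its children. A vertex set is *ancestral* if it contains the parents of its members. We use the following standard facts (Verma and Pearl, 1990; Lauritzen, 1996).

- Two DAGs have the same d-separations exactly when they have the same skeleton and v-structures.
- A vertex is d-separated from its other non-descendants by its parents, and from all remaining vertices by its blanket.
- Within an ancestral set, d-separation can be read from the induced subgraph.

Let $H$ be positive definite, and let $H^S$ be its Schur complement with respect to an index set $S$. For disjoint $\{i\},T,S$, the multiple partial correlation is
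$$R_H(i,T\mid S)=\max_{0\ne w\in\mathbb R^T}\frac{|H^S_{iT}\,w|}{(H^S_{ii}\;w^\top H^S_{TT}w)^{1/2}} .$$
It satisfies $1-R_H^2=H^{S\cup T}_{ii}/H^S_{ii}$. For $T=\{j\}$ it is the absolute value of the partial correlation $\rho_{ij|S}$.

We write $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2 Covariate-adjusted Gaussian graphical model

We observe an $n\times q$ marker matrix $X$ and an $n\times p$ expression matrix
$$Y=XB+E,$$
where the rows of $E$ are independent $N(0,\Sigma)$ vectors. The matrix $X$ is fixed, or random and independent of $E$. An intercept can be included as a column of $X$.

Throughout, $2\le d\le p-1$, $1\le s\le q$ and $0<\lambda<1$. We assume:

- **(A1)** Each column of $B$ has at most $s$ nonzero entries.
- **(A2)** $\Sigma$ is positive definite, and $N(0,\Sigma)$ is Markov to a DAG $G$ in which each vertex has at most $d$ parents.
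- **(A3)** If $|S|\le2d$ and $S$ does not d-separate $i$ and $j$ in $G$, then $|\rho_{ij|S}|\ge\lambda$.

Gao and Cui list their conditions in a supplement and state that they follow the setup of Kalisch and Bühlmann (2007), so we compare with the latter. Conditions (A2) and (A3) are weaker in three ways. A gene may have any number of children, only small conditioning sets are constrained, and partial correlations may approach $\pm1$. Condition (A1) is vacuous when $s=q$.

### 2.3 A two-stage estimation procedure

Put $m=2d+1$, $k=ms$ and $\eta=\lambda/320$. For $K\subseteq[q]$, let $P_K$ be the projection onto the span of the columns of $X$ in $K$, and put $\mathrm{RSS}_y(K)=\|y-P_Ky\|^2$.

For $k'\ge k$, a *selector of size $k'$* is a rule $y\mapsto K(y)$ such that
$$|K(y)|\le k',\qquad \mathrm{RSS}_y(K(y))\le(1+\eta)\min_{|K|\le k}\mathrm{RSS}_y(K). \tag{1}$$
Best subset regression is a selector of size $k$ for every $X$.

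**First stage.** For a set $A$ of at most $m$ genes and $v\in\mathbb R^A$, define
$$r_A(v)=n^{-1}\,\mathrm{RSS}_{y}(K(y)),\qquad y=Y_Av .$$
The markers are thus selected afresh for each linear combination. Fix a $1/4$-net $\mathcal N$ of the unit sphere of $\mathbb R^A$, of size $2^{O(d)}$. Start from $Q_0=2Y_A^\top Y_A/n$, and repeat for $t=0,1,\dots$:

1. By linear programming, find a symmetric $H_t$ with $|v^\top H_tv-r_A(v)|\le\eta$ for all $v\in Q_t^{-1/2}\mathcal N$.
2. Set $Q_{t+1}=H_t+4\eta Q_t$. If $Q_{t+1}\succeq Q_t/2$, stop and return $\hat\Sigma_A=Q_{t+1}$.

Solnon *et al.* (2012) also assemble a noise covariance from one-dimensional problems. Repeated whitening was used for private covariance estimation by Kamath *et al.* (2019).

**Second stage.** Consider triples $(i,T\mid S)$ of disjoint sets with $1\le|T|\le d$ and $|S|\le d$. Put
$$\hat R(i,T\mid S)=R_{\hat\Sigma_A}(i,T\mid S),\quad A=\{i\}\cup T\cup S,\qquad t_\ell=\min(1,\lambda\sqrt\ell).$$
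Call a triple *significant* if $\hat R>t_{|T|}/3$. Start with $U=[p]$, and examine each $i\in U$ as follows.

1. Find a smallest $M\subseteq U\setminus\{i\}$, with $|M|\le d$, such that no triple $(i,T\mid M)$ with $T\subseteq U$ is significant. If there is no such set, reject $i$.
2. Accept $i$ if all of the following triples are significant:
   - (a) $(i,j\mid S)$, for $j\in M$ and $S\subseteq M\setminus\{j\}$;
   - (b) $(j,l\mid S\cup\{i\})$, for distinct $j,l\in M$ and $S\subseteq M\setminus\{j,l\}$.

Remove from $U$ the accepted vertex of smallest index, and record its set $M$ as its parent set. Repeat until $U$ is empty. The estimate $\hat{\mathcal C}$ is the CPDAG of the recorded DAG. If either stage cannot be completed, we count the outcome as an error.

The second stage is assembled from known ideas. Vertex elimination and the tests in step 2 follow Dor and Tarsi (1992) and the MARVEL algorithm of Mokhtarian *et al.* (2021). The analysis of step 1 uses the counting argument for best subset selection of Wainwright (2009).

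## 3 Theoretical results

Let $\tilde\Sigma=E^\top E/n$ be the sample covariance that would be available if $B$ were known. Write $\tilde R=R_{\tilde\Sigma}$ and $R=R_\Sigma$. The upper bound rests on three lemmas.

**Lemma 1.** *Scale the columns of $X$ to unit length. Let $0<\phi\le1$ and $k'=k+\lceil4k/\phi^2\rceil\le q$. Suppose that $\|X\theta\|^2\ge\phi\|\theta\|^2$ for every $\theta$ with at most $k+k'$ nonzero entries. Start from any set of $k'$ markers, and make the best exchange of one marker for as long as this multiplies the RSS by less than $1-\phi\eta/(4k)$. This local search is a selector of size $k'\le6k/\phi^2$.*

**Lemma 2.** *Assume (A1), let $\Sigma$ be positive definite, and use a selector of size $k'$. If $n\ge C(k'\log2q+d\log p)/\lambda$, then with probability at least $1-e^{-cn\lambda}$ the following holds for every $A$ with $|A|\le m$. The first stage stops within $2+\log_4(3\Gamma_A)$ rounds, where $\Gamma_A=\max_{v\neq0}\|Y_Av\|^2/\|E_Av\|^2$, and*
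$$\tilde\Sigma_A\preceq\hat\Sigma_A\preceq(1+\lambda/10)\,\tilde\Sigma_A. \tag{2}$$
*In particular, $|\hat R-\tilde R|\le\lambda/10$ for every triple.*

**Lemma 3.** *Assume (A2), (A3) and $n\ge C\{(d+\log p)/\lambda^2+d\log p\}$. There is an event of probability at least $1-e^{-cn\lambda^2}$ on which the second stage returns $\mathcal C(G)$ for any statistics $\hat R$ that satisfy $|\hat R-\tilde R|\le\lambda/10$ for every triple.*

Lemma 1 is essentially due to Shalev-Shwartz *et al.* (2010); we include a short proof. Lemma 2 is the key step. It says that adjustment has a relative error of order $(k'\log2q+d\log p)/n$, with no square root, in all directions at once. Lemma 3 says that the graph search tolerates such an error.

**Theorem 1.** *Assume (A1)–(A3), let $X$ be arbitrary, and use best subset regression as the selector. If*
$$n\ge C\Big\{\frac{d+\log p}{\lambda^2}+\frac{d\,(s\log2q+\log p)}{\lambda}\Big\}, \tag{3}$$
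*then $\mathbf P\{\hat{\mathcal C}\ne\mathcal C(G)\}\le e^{-cn\lambda^2}$. If $X$ satisfies the condition of Lemma 1, the same holds with local search as the selector and with $s/\phi^2$ in place of $s$ in (3).*

*Remark 1.* If $G$ has maximum degree at most $d$, the PC-algorithm with tests $\hat R(i,j\mid S)>\lambda/3$ can replace the second stage. The same error bound then holds for $n\ge Cd(\log p/\lambda^2+s\log2q/\lambda)$. Indeed, Lemma 2, inequality (4) below and a union bound show that all tests with $|S|\le d$ are correct.

*Remark 2.* Independent standard normal markers satisfy the condition of Lemma 1 with $\phi=1/4$ and probability at least $1-e^{-cn}$ when $n\ge Cds\log2q$. This follows from fact (F1) below and a union bound. With local search, the procedure uses $p^{O(d)}$ sets $A$ and $2^{O(d)}$ regressions per round, and no step is exponential in $s$ or $q$.

We turn to lower bounds. The next lemma says that a little extra variance on $d-1$ genes can create an edge of strength $\lambda$ between two other genes.

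**Lemma 4.** *Let $\lambda\le c$ and $J=\{3,\dots,d+1\}$. There are a number $\kappa\le\min(C\lambda,1/2)$ and $p\times p$ covariance matrices*
$$\Sigma^0,\qquad\Sigma^1=\Sigma^0+D,\qquad D=\tau\sum_{j\in J}e_je_j^\top,\quad\tau=\frac{\kappa}{d-1},$$
*such that $(\Sigma^0)^{-1}$ has unit diagonal, and $\Sigma^0,\Sigma^1$ satisfy (A2) and (A3) for DAGs $G_0,G_1$ with different skeletons. Both DAGs have maximum degree at most $d$, and (A3) holds for conditioning sets of all sizes. If $\lambda\le c/d$, the matrices can be chosen with all partial correlations in $[-4/5,4/5]$.*

**Theorem 2.** *Let $\lambda\le c$. In each of the following cases, every estimator of $\mathcal C(G)$ errs with probability at least $1/4$ for some $(B,\Sigma,G)$ satisfying (A1)–(A3).*

- *(a) $X$ is arbitrary and $n\le c\log p/\lambda^2$.*
- *(b) $X$ has independent standard normal entries, $q\ge ds$, and*
$$n\le c\,\frac{ds}{\lambda}\,\log\Big(1+\frac{q}{(ds)^2}\Big).$$
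- *(c) $q\ge n$, the first $n$ columns of $X$ form $I_n$, $s\ge\log_2(8d)$, and $n\log(nd)\le c\,ds/\lambda$.*

Part (a) is a standard bound (compare Wang *et al.*, 2024). Parts (b) and (c) measure the cost of the markers. By the last sentence of Lemma 4, when $\lambda\le c/d$ they remain true if partial correlations are required to stay away from $\pm1$, as in Gao and Cui (2015).

Let $n^*$ be the least $n$ at which some estimator has error probability below $1/4$ for every $X$ and every model satisfying (A1)–(A3).

**Corollary 1.** *Suppose that $\lambda\le c$, $q\ge(ds)^3$ and $s\log q\ge\log p$. Suppose also that $d\le\log p$ or $s\log q\ge1/\lambda$. Then, up to absolute constants,*
$$n^*\asymp\frac{\log p}{\lambda^2}+\frac{ds\log q}{\lambda}.$$

The next corollary treats the polynomial regime of Kalisch and Bühlmann.

**Corollary 2.** *Let $p$ and $q$ grow at most polynomially in $n$. Let $\lambda\asymp n^{-\alpha}$, $d\asymp n^{1-\beta}$ and $s\asymp n^{\sigma}$, where $0<\alpha<\beta/2\le1/2$. For all large $n$:*

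- *If $\sigma<\beta-\alpha$, then $\mathbf P\{\hat{\mathcal C}\ne\mathcal C(G)\}\le e^{-cn\lambda^2}$ for every $X$ and every model satisfying (A1)–(A3).*
- *If $\sigma>\beta-\alpha$ and $q\ge n$, there is an $X$ for which every estimator has worst-case error probability at least $1/4$.*

Fixed $q$ is the case $\sigma=0$. The error rate obtained there by Gao and Cui therefore persists up to $\sigma=\beta-\alpha$, and this exponent cannot be raised.

## 4 Discussion

Consistent recovery of a CPDAG does not require few markers, weak linkage between them, or accurate estimation of $B$. It is enough to estimate the error variance of every combination of $2d+1$ genes to relative accuracy of order $\lambda$. Theorem 2 shows that, in the ranges stated, the number of observations needed for this is also needed for the graph.

Several limits remain. We do not prove that the term $d/\lambda^2$ in (3) is necessary, which is the reason for the last hypothesis of Corollary 1. For $q<(ds)^3$ we do not determine the exact order of the marker cost. The covariances in Lemma 4 become ill-conditioned as $d$ grows, so the factor $d$ may be avoidable under eigenvalue bounds on $\Sigma$. Finally, the procedure takes $d$, $s$ and $\lambda$ as inputs, its constants are not optimized, and we have not tested it on data.

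## Supplementary Material

### S1 Three auxiliary facts

**(F1)** Let $Z$ be an $N\times r$ standard normal matrix and $t>0$. Its largest singular value exceeds $\sqrt N+\sqrt r+t$ with probability at most $e^{-t^2/2}$. If $N\ge r$, its smallest singular value is below $\sqrt N-\sqrt r-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $H$ is symmetric and $\mathcal N$ is a $1/4$-net of the unit sphere, then $\|H\|\le2\max_{u\in\mathcal N}|u^\top Hu|$ (Vershynin, 2012, Lemma 5.4).

**(F3)** If $0\prec H\preceq H'\preceq(1+\epsilon)H$, then corresponding partial correlations of $H$ and $H'$ differ by at most $\epsilon$. So do $R_H$ and $R_{H'}$.

*Proof of (F3).* Since $v^\top H^Sv=\min_w(v,w)^\top H(v,w)$, Schur complements inherit the inequalities. We may therefore take $S=\emptyset$. Correlations are scale invariant, so replace $H'$ by $H''=H'/(1+\epsilon/2)$, which lies between $(1-\epsilon/2)H$ and $(1+\epsilon/2)H$.

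Let $u,w$ have unit $H$-norm. Let $r$ and $r''$ be their correlations under $H$ and $H''$, and let $g$ be the product of their $H''$-norms. Then $|r''g-r|\le\epsilon/2$ and $|g-1|\le\epsilon/2$. As $|r''|\le1$, we get $|r''-r|\le\epsilon$. Taking $u\propto e_i$ and maximizing over $w$ gives the claim for $R$. ∎

### S2 Proof of Lemma 1

Let $K$ be the current set, with least squares coefficient vector $\theta$, residual $r$ and $f=\|r\|^2$. Let $K^*$ attain the minimum $f^*$ in (1), with coefficient vector $\theta^*$. Suppose that $g=f-f^*>0$. Put
$$h=\theta^*-\theta,\qquad\gamma=\max_l|x_l^\top r|,\qquad\mu=\min_{j\in K}|\theta_j|,$$
where $x_l$ is the $l$th column of $X$. Since $r$ is orthogonal to the columns in $K$,
$$\begin{aligned}g=2r^\top Xh-\|Xh\|^2&\le2\gamma\sqrt k\,\|h_{K^*\setminus K}\|-\phi\|h_{K^*\setminus K}\|^2-\phi\|\theta_{K\setminus K^*}\|^2\\&\le k\gamma^2/\phi-\phi(k'-k)\mu^2 .\end{aligned}$$
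Hence $\gamma^2\ge\phi g/k+4\mu^2$.

Remove a marker $j$ attaining $\mu$, and add a marker $l$ attaining $\gamma$ with coefficient $t=x_l^\top r/2$. The new RSS is at most
$$\|r+\theta_jx_j-tx_l\|^2\le f-\gamma^2+2\mu^2+\gamma^2/2\le f-\phi g/(2k).$$
At termination the best exchange lowers the RSS by at most $\phi\eta f/(4k)$. So $g\le\eta f/2$, which gives $f\le(1+\eta)f^*$. The number of exchanges is at most $4k(\phi\eta)^{-1}\log(\|y\|^2/f)$, where $f$ is the final RSS. ∎

### S3 Proof of Lemma 2

*The good event.* Fix $A$ with $|A|\le m$ and $K$ with $|K|\le2k'$. Write $E_A=Z\Sigma_A^{1/2}$ with $Z$ standard normal. Apply (F1) with $t=\sqrt{\eta n}/4$. For $C$ large, outside an event of probability $2e^{-\eta n/32}$,
$$\|P_KZ\|\le\sqrt{2k'}+\sqrt m+t\le\tfrac12\sqrt{\eta n},\qquad s_{\min}(Z)\ge\tfrac12\sqrt n .$$
There are at most $(2p)^m(2q)^{2k'}$ pairs $(A,K)$. So with probability at least $1-e^{-cn\lambda}$, every $\tilde\Sigma_A$ is positive definite and
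$$\|P_KE_Av\|^2\le\eta\|E_Av\|^2\qquad\text{for all such }A,K\text{ and all }v.$$
We work on this event. It is uniform in $v$, so it covers directions chosen from the data.

*Accuracy in each direction.* Fix $A$ and $v$, and put $y=Y_Av$ and $e=E_Av$. Let $K^*$ be the union of the supports of the columns of $B_A$. Then $|K^*|\le k$, and $y-e$ lies in the span of the columns in $K^*$. By (1),
$$n\,r_A(v)\le(1+\eta)\,\mathrm{RSS}_y(K^*)\le(1+\eta)\|e\|^2 .$$
On the other hand, with $K=K(y)\cup K^*$,
$$\|y\|^2\ge n\,r_A(v)\ge\mathrm{RSS}_y(K)=\|e-P_Ke\|^2\ge(1-\eta)\|e\|^2 .$$
Thus $|r_A(v)-v^\top\tilde\Sigma_Av|\le\eta\,v^\top\tilde\Sigma_Av$ for every $v$, and $Q_0\succeq\tilde\Sigma_A$.

*One round.* Suppose that $Q_t\succeq\tilde\Sigma_A$. Every $v\in Q_t^{-1/2}\mathcal N$ has $v^\top\tilde\Sigma_Av\le1$, so $\tilde\Sigma_A$ is feasible for the linear program. Any solution $H_t$ then satisfies $|v^\top(H_t-\tilde\Sigma_A)v|\le2\eta$ at these points. By (F2),
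$$-4\eta Q_t\preceq H_t-\tilde\Sigma_A\preceq4\eta Q_t,\qquad\text{so}\qquad\tilde\Sigma_A\preceq Q_{t+1}\preceq\tilde\Sigma_A+8\eta Q_t .$$
By induction this holds in every round.

*Stopping.* Since $8\eta\le1/4$ and $Q_0\preceq2\Gamma_A\tilde\Sigma_A$, we have $Q_t\preceq(4/3+2\Gamma_A4^{-t})\tilde\Sigma_A$. If $t\ge\log_4(3\Gamma_A)$, then $Q_t\preceq2\tilde\Sigma_A\preceq2Q_{t+1}$, and the loop stops.

Whenever it stops, $Q_{t+1}\preceq\tilde\Sigma_A+16\eta Q_{t+1}$. Hence $Q_{t+1}\preceq(1+32\eta)\tilde\Sigma_A$, which is (2). The last assertion follows from (F3). ∎

### S4 Proof of Lemma 3

We first define a deterministic, error-free run of the algorithm. We then list enough triples to force the actual run to follow it.

**Step 1: the error-free run.** We maintain a DAG $G'$ equivalent to $G$, with at most $d$ parents per vertex. In $G'$ the set $U$ is ancestral, and each removed vertex has exactly its recorded parents. Initially $G'=G$ and $U=[p]$.

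For $i\in U$, let $M_i$ be its blanket in the induced subgraph $G'_U$. Call $i$ *removable* if $|M_i|\le d$ and none of the triples in tests (a) and (b), with $M=M_i$, is a d-separation.

A sink $i$ of $G'_U$ is removable. Its blanket is its parent set, adjacent vertices are never d-separated, and two parents are d-connected by any set containing $i$.

Now let $i$ be any removable vertex. We prove two claims.

*Every $j\in M_i$ is adjacent to $i$.* Suppose not. Let $W$ be the smallest ancestral set containing $i$ and $j$, and let $S$ be the blanket of $i$ in $G'_W$. A common child of $i$ and $j$ cannot lie in $W$, by acyclicity. So $S\subseteq M_i\setminus\{j\}$. This set d-separates $i$ from $j$, contrary to (a).

*Any two non-adjacent vertices $j,l\in M_i$ are both parents of $i$.* Suppose not. Label them so that $l$ is a child of $i$ and $j$ is not a descendant of $l$. The parents of $l$ then d-separate $j$ from $l$. They include $i$, and the others lie in $M_i\setminus\{j,l\}$, contrary to (b).

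Reorient all edges between $i$ and $U\setminus\{i\}$ towards $i$. The graph stays acyclic, because $i$ becomes a sink of $G'_U$ and no edge enters $U$ from outside. By the first claim, $i$ was not an endpoint of any v-structure in $G'_U$. By the second, no v-structure with collider $i$ is created or destroyed. The skeleton and all other v-structures are unchanged.

The new DAG is therefore equivalent to $G$. In it, $i$ has parent set $M_i$, no other vertex has gained a parent, and $U\setminus\{i\}$ is ancestral.

Always removing the removable vertex of smallest index gives a deterministic run. It ends with a DAG equivalent to $G$ and involves at most $p^2$ pairs $(U,i)$.

**Step 2: a list of triples.** For each of these pairs, write $M=M_i$ and list three kinds of triples.

(i) If $|M|\le d$, list all $(i,T\mid M)$ with $T\subseteq U$. These have $R=0$, and at most $p^\ell$ of them have $|T|=\ell$.

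(ii) For each $S\subseteq U\setminus\{i\}$ with $S\ne M$ and $|S|\le\min(d,|M|)$, list one triple $(i,T\mid S)$, chosen as follows. The set $M\setminus S$ is nonempty. Order it with the neighbours of $i$ first, and let $T=\{j_1,\dots,j_\ell\}$ be its first $\ell=\min(d,|M\setminus S|)$ elements.

Each $j_a$ is d-connected to $i$ given $S_a=S\cup\{j_1,\dots,j_{a-1}\}$. Indeed, either $j_a$ is a neighbour of $i$, or it shares a child with $i$ and all children of $i$ in $U$ lie in $S_a$. Since $|S_a|\le2d$, condition (A3) gives
$$1-R^2=\prod_{a=1}^\ell(1-\rho_{ij_a|S_a}^2)\le e^{-\ell\lambda^2},\qquad\text{so}\qquad R\ge\sqrt{1-e^{-1}}\;t_\ell\ge0.79\,t_\ell .$$

At most $p^{2\ell}$ sets $S$ lead to a given $\ell$. If $\ell=d$, this holds because $|S|\le d$. If $\ell<d$, then $S$ is determined by $M\setminus S$ and $S\setminus M$, both of size at most $\ell$.

(iii) If $|M|\le d$, list the at most $d^22^d$ triples in tests (a) and (b). Each has $R=0$ if it is a d-separation, and $R\ge\lambda=t_1$ otherwise.

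The whole list is deterministic. It contains at most $2^{d+1}p^{4\ell}$ triples with $|T|=\ell$.

**Step 3: concentration.** Fix a triple with $|T|=\ell$. The block of $n\tilde\Sigma^S$ indexed by $\{i\}\cup T$ is Wishart with $n-|S|\ge n/2$ degrees of freedom. Its scale matrix is the corresponding block of $\Sigma^S$ (Anderson, 2003, Section 7.3).

The assumption on $n$ gives $nt_\ell^2\ge C(d+\ell\log p)$ for all $\ell\le d$. Apply (F1) with $t=t_\ell\sqrt n/120$, and put $\delta=t_\ell/40$. Outside an event of probability $2e^{-t^2/2}$, the Wishart matrix divided by its degrees of freedom lies between $(1-\delta)^2$ and $(1+\delta)^2$ times its scale matrix. As $(1+\delta)^2/(1-\delta)^2\le1+8\delta$, fact (F3) and scale invariance give
$$\mathbf P\{|\tilde R-R|>t_\ell/5\}\le2e^{-cnt_\ell^2}. \tag{4}$$
By a union bound, $|\tilde R-R|\le t_\ell/5$ for the whole list, except with probability
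$$\sum_{\ell=1}^d2^{d+2}p^{4\ell}e^{-cnt_\ell^2}\le e^{-c'n\lambda^2},$$
where $c'>0$ is absolute.

On this event, $|\hat R-R|\le0.3\,t_\ell$ on the list. A listed triple is then significant exactly when $R\ne0$. By (i) and (ii), step 1 of the algorithm returns $M_i$ if $|M_i|\le d$, and rejects $i$ otherwise. By (iii), step 2 accepts exactly the removable vertices. By induction, the actual run equals the error-free run. ∎

### S5 Proof of Theorem 1

Condition (3) implies the hypothesis of Lemma 3. It also implies that of Lemma 2 with $k'=k\le3ds$. On the intersection of the two events, $\hat{\mathcal C}=\mathcal C(G)$. The failure probability is at most $e^{-cn\lambda}+e^{-cn\lambda^2}$. Since $n\lambda^2\ge C$, this is at most $e^{-cn\lambda^2}$ after decreasing $c$. For local search, use Lemma 1 and $k'\le18ds/\phi^2$. ∎

### S6 Proof of Lemma 4

Genes with index above $d+1$ are taken to be isolated and independent, with unit variance. We work on $\{1,2\}\cup J$.

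**Step 1: reduction.** Suppose that a nonsingular Gaussian vector $(W_1,W_2,(W_j)_{j\in J})$ has a correlation matrix $\Omega$ with the following properties, for some $a,b\in(0,1)$:

- $\Omega_{12}=0$, and $\Omega_{1j},\Omega_{2j}\ge a$ for all $j\in J$;
- every partial correlation of $W$, of any order, other than $\Omega_{12}$ has absolute value at least $b$.

Put $\Sigma^0=\Omega^{-1}$. By block inversion, the partial correlation of a pair given $S$ under $\Sigma^0$ is minus its partial correlation under $\Omega$ given all the variables outside $S$ and the pair. So $\rho_{12|J}=0$ under $\Sigma^0$, and all other partial correlations have absolute value at least $b$.

Order the vertices with $J$ first, then $1$, then $2$. Let $G_1$ be the complete DAG in this order, and let $G_0$ be $G_1$ without the edge $1\to2$. The only d-separation in $G_0$ is that of $1$ and $2$ by $J$. Thus $\Sigma^0$ is Markov to $G_0$, and it satisfies (A3) at all orders if $b\ge\lambda$.

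Let $\kappa=2\lambda/a^2$, and assume that $\kappa\le a^2/2$. Since $\mathrm{tr}(\Omega D)=\kappa$, we have $\Sigma^0\preceq\Sigma^1\preceq(1+\kappa)\Sigma^0$. By (F3), each partial correlation changes by at most $\kappa$. By the Woodbury identity,
$$\big[(\Sigma^1)^{-1}\big]_{12}=-\tau\,\Omega_{1J}(I+\tau\Omega_{JJ})^{-1}\Omega_{J2}.$$
Here
$$\|(I+\tau\Omega_{JJ})^{-1}-I\|\le\kappa,\qquad\Omega_{1J}\Omega_{J2}\ge a^2(d-1),\qquad\|\Omega_{1J}\|\,\|\Omega_{J2}\|\le d-1 .$$
The entry therefore has absolute value at least $\kappa(a^2-\kappa)\ge\lambda$. The diagonal entries of $(\Sigma^1)^{-1}$ are at most $1$, so $|\rho_{12|J}|\ge\lambda$ under $\Sigma^1$.

Hence $\Sigma^1$ satisfies (A2) and (A3) for $G_1$, at all orders, provided that $b\ge\lambda+\kappa$. It remains to construct $W$.

**Step 2: a construction for $\lambda\le c/d$.** With independent standard normal variables $g_1,g_2,g_3,\xi_j$, let
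$$W_1=g_1,\qquad W_2=g_2,\qquad W_j=g_1+g_2+g_3+\xi_j .$$
Then $a=1/2$. Condition on $t$ of the $W_j$, $j\in J$, and on a subset of $\{W_1,W_2\}$. Let $h\in\{1,2,3\}$ be the number of the $g$'s not conditioned on. Their conditional covariance is $I_h-\frac t{1+th}\mathbf 1\mathbf 1^\top$.

The partial correlations of two indices in $J$, of $1$ or $2$ with an index in $J$, and of $1$ with $2$ are, respectively,
$$\frac h{1+(t+1)h},\qquad\big[(1+t(h-1))(1+(t+1)h)\big]^{-1/2}\ \ (h\ge2),\qquad-\frac t{1+2t}.$$
In the first two expressions $t\le d-2$. All nonzero values have absolute value in $[1/(3d),3/4]$. Step 1 therefore applies for $\lambda\le c/d$, and all partial correlations of $\Sigma^0$ and $\Sigma^1$ are at most $3/4+\kappa\le4/5$ in absolute value.

**Step 3: a construction with $a$ and $b$ independent of $d$.** Let $f(x)=\sum_{t\ge0}\xi_tx^t$ on $(-1,1)$, with independent standard normal coefficients. Its covariance is $1/(1-xy)$, and its values at distinct points are linearly independent.

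We use a conditioning property of this process, known from Peres and Virág (2005). With $b_z(x)=(x-z)/(1-zx)$,
$$\frac1{1-xy}-\frac{1-z^2}{(1-xz)(1-yz)}=\frac{b_z(x)\,b_z(y)}{1-xy}.$$
So the residual of $f$ given $f(z)$ has the law of $b_zf$. By induction, the residual given the values at distinct points $z_j$, $j\in T$, has the law of $b_Tf$, where $b_T=\prod_{j\in T}b_{z_j}$.

Take distinct $z_j\in(0,\epsilon)$ with $\epsilon\le1/4$, and put
$$W_1=f(\tfrac12)-\tfrac45f(0),\qquad W_2=f(-\tfrac12),\qquad W_j=f(z_j).$$
This vector is nonsingular, and $\mathrm{Cov}(W_1,W_2)=0$.

Condition on $(W_j)_{j\in T}$, where $T\subseteq J$. Up to nonzero scalar factors, the residuals of the remaining variables are jointly distributed as
$$V_1=f(\tfrac12)-\tfrac45\vartheta f(0),\qquad V_2=f(-\tfrac12),\qquad f(z_j)\ \ (j\notin T),$$
where $\vartheta=b_T(0)/b_T(\tfrac12)$. If $T$ is empty, $\vartheta=1$. Otherwise $|\vartheta|\le4\epsilon$, because $|b_{z_j}(0)|\le\epsilon$ and $b_{z_j}(\tfrac12)\ge1/4$.

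Up to sign, every partial correlation of $W$ is therefore a partial correlation of two of $V_1,V_2,f(z),f(z')$ given a subset of $\{V_1,V_2\}$, with $z,z'\in(0,\epsilon)$. These are finitely many functions of $(\vartheta,z,z')$, and they do not depend on $d$. They are continuous at $(0,0,0)$ and $(1,0,0)$, because $V_1,V_2,f(0)$ are linearly independent. Their values at these two points are as follows.

- The pair $f(z),f(z')$ has partial correlation $1$ at both points.
- At $\vartheta=0$, the variables $V_1,V_2,f(0)$ are values of $f$ at distinct points. By the conditioning property, each partial correlation among them is plus or minus a marginal correlation, and so is nonzero.
- At $\vartheta=1$, the variables $V_1$ and $V_2$ are independent, and their covariances with $f(0)$ are $1/5$ and $1$. Conditioning on one of them leaves the covariance of the other with $f(0)$ unchanged.

The only zero is that of the pair $V_1,V_2$ at $\vartheta=1$, which is $\Omega_{12}$. For a small absolute $\epsilon$, the two properties in Step 1 thus hold with absolute constants $a$ and $b$. Step 1 then applies for all $\lambda\le c$. ∎

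### S7 Proof of Theorem 2

In each case we construct two priors on models with different CPDAGs. If the resulting laws of the data have total variation distance $\delta$, the two average error probabilities of any estimator sum to at least $1-\delta$. Also $\delta\le\frac12\sqrt{\chi^2}$, so in (a) and (b) it suffices to show that $\chi^2\le1$.

Let $\varphi_H$ be the $N(0,H)$ density. For symmetric $\Delta,\Delta'$ of norm less than $1$, Gaussian integration gives
$$\int\varphi_{I+\Delta}\,\varphi_{I+\Delta'}/\varphi_I=\det(I-\Delta\Delta')^{-1/2}. \tag{5}$$

**Part (a).** Take $B=0$. Compare $\Sigma=I$ with the uniform mixture of $\lfloor p/2\rfloor$ models, each having a single edge of correlation $\lambda$, on disjoint pairs of genes. By (5),
$$\chi^2=\frac{(1-\lambda^2)^{-n}-1}{\lfloor p/2\rfloor}\le\frac{3(p^{2c}-1)}{p}\le1$$
for small $c$.

**Part (b).** We combine Lemma 4 with the mixture method for sparse regression of Ingster *et al.* (2010) and Verzelen and Gassiat (2018).

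Put $h=(d-1)s$. Take $h$ disjoint blocks of $w=\lfloor q/h\rfloor\ge q/(2h)$ markers, and assign $s$ blocks to each gene in $J$. Draw one marker uniformly from each block, and give it the coefficient $\sqrt{\tau/s}$ in the column of its gene. All other entries of $B$ are zero. Then (A1) holds and $B^\top B=D$.

Compare the mixture of the models $(B,\Sigma^0,G_0)$ with the single model $(0,\Sigma^1,G_1)$. In all these models a row $(x,y)$ of the data is Gaussian, with $\mathrm{Cov}(x)=I$ and $\mathrm{Cov}(y)=\Sigma^1$. Only the cross-covariance differs: it is $B$ or $0$.

After whitening $y$, the joint covariance is $I+\Delta$, where
$$\Delta=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix},\qquad F=B(\Sigma^1)^{-1/2},\qquad\|F\|^2\le\kappa .$$
For two independent draws $B,B'$, the right side of (5) equals $\det(I-F^\top F')^{-1}$.

Let $N$ be the number of blocks in which the two draws agree, so that $N\sim\mathrm{Bin}(h,1/w)$. The matrix $B^\top B'$ is diagonal and nonnegative, with trace $\tau N/s=\kappa N/h$. The diagonal entries of $(\Sigma^1)^{-1}$ are at most $1$. Hence $F^\top F'$ is positive semidefinite with trace at most $\kappa N/h\le1/2$, and
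$$\det(I-F^\top F')\ge1-\kappa N/h\ge e^{-2\kappa N/h}.$$
With $t=2n\kappa/h$, it follows that
$$1+\chi^2\le\mathbf E\,e^{tN}\le\exp\{h(e^t-1)/w\}\le\exp\{2h^2(e^t-1)/q\}.$$
Since $\kappa\le C\lambda$ and $ds/2\le h\le ds$, the hypothesis on $n$ with $c$ small gives
$$t\le\tfrac14\log(1+q/h^2)\le\log\{1+q/(4h^2)\}.$$
Thus $1+\chi^2\le e^{1/2}<2$.

**Part (c).** We match characteristic functions on an interval, as Cai and Jin (2010) do for a single Gaussian mixture.

Fix a real even Schwartz function $\psi$ whose Fourier transform equals $-t^2/2$ on $[-1,1]$. For $L\ge1$ put $\psi_L(x)=L^3\psi(Lx)$. Its Fourier transform equals $-t^2/2$ on $[-L,L]$, and in particular its integral is zero.

Let $\mu_+$ and $\mu_-$ be the compound Poisson laws whose jump intensities are the positive and negative parts of $\tau\psi_L$. Their total jump rates are at most $C\tau L^2$. They are symmetric, with variances at most $\int x^2|\psi|\le C$. For $|t|\le L$, their characteristic functions satisfy
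$$\hat\mu_+(t)=\hat\mu_-(t)\,e^{-\tau t^2/2}.$$

The characteristic functions of $\mu_+*N(0,1)$ and $\mu_-*N(0,1+\tau)$ therefore agree on $[-L,L]$. Both are bounded by $e^{-t^2/2}$ in absolute value. By Fourier inversion, the two densities differ everywhere by at most $e^{-L^2/2}$. Integrate this bound over $|x|\le e^{L^2/6}$, and use Chebyshev's inequality outside. The total variation distance between the two laws is then at most $Ce^{-L^2/3}$.

Under the first prior, take $(\Sigma^0,G_0)$ and draw $B_{rj}$, for $r\le n$ and $j\in J$, independently from $\mu_+$. Under the second, take $(\Sigma^1,G_1)$ and draw them from $\mu_-$. All other entries of $B$ are zero.

The rows of $Y$ are independent under both mixtures. Each row is a $N(0,\Sigma^0)$ vector plus independent noise on the coordinates in $J$. This noise has law $\mu_+$ in the first case and $\mu_-*N(0,\tau)$ in the second.

Change the noise law in one row and one coordinate at a time. Since $(\Sigma^0)^{-1}$ has unit diagonal, $\Sigma^0\succeq e_je_j^\top$. So an independent $N(0,1)$ variable on coordinate $j$ can be split off from the Gaussian vector. Adding independent variables does not increase total variation distance, so each change costs at most $Ce^{-L^2/3}$. Choosing $L^2=3\log(4Cnd)$ gives $\delta\le1/4$.

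It remains to enforce (A1). The number of nonzero entries in a column is at most a Poisson variable with mean
$$\nu\le Cn\tau L^2\le Cn\lambda\log(nd)/d\le s/(2e),$$
for $c$ small. It exceeds $s$ with probability at most $(e\nu/s)^s\le2^{-s}$. Under either prior, (A1) therefore fails with probability at most $d2^{-s}\le1/8$. The worst-case error probability over models satisfying (A1) is at least $\frac12(1-\frac14-\frac18-\frac18)=\frac14$. ∎

### S8 Proofs of the corollaries

Under the hypotheses of Corollary 1, the terms $d/\lambda^2$ and $d\log p/\lambda$ in (3) are each at most $\log p/\lambda^2+ds\log q/\lambda$. Theorem 1 gives the upper bound.

For the lower bound, $q\ge(ds)^3$ implies $\log(1+q/(ds)^2)\ge\frac13\log q$. An estimator that succeeds for every fixed $X$ also succeeds for Gaussian $X$. Parts (a) and (b) of Theorem 2 complete the proof.

In Corollary 2, the right side of (3) is $O\{(n^{1-\beta+2\alpha}+n^{1-\beta+\sigma+\alpha})\log n\}$. This is $o(n)$ when $\sigma<\beta-\alpha$. When $\sigma>\beta-\alpha$ and $q\ge n$, the conditions of Theorem 2(c) hold for all large $n$. ∎

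## References

Anderson,T.W. (2003) *An Introduction to Multivariate Statistical Analysis*, 3rd edn. Wiley.

Cai,T.T. and Jin,J. (2010) Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Stat.*, **38**, 100–145.

Cai,T.T. *et al.* (2013) Covariate-adjusted precision matrix estimation with an application in genetical genomics. *Biometrika*, **100**, 139–156.

Chen,M. *et al.* (2016) Asymptotically normal and efficient estimation of covariate-adjusted Gaussian graphical model. *J. Am. Stat. Assoc.*, **111**, 394–406.

Colombo,D. and Maathuis,M.H. (2014) Order-independent constraint-based causal structure learning. *J. Mach. Learn. Res.*, **15**.

Daskalakis,C. *et al.* (2025) Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

Davidson,K.R. and Szarek,S.J. (2001) Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, pp. 317–366.

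Dor,D. and Tarsi,M. (1992) A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA.

Gao,B. and Cui,Y. (2015) Learning directed acyclic graphical structures with genetical genomics data. *Bioinformatics*, **31**, 3953–3960.

Gao,M., Wang,Y. and Aragam,B. (2025) Optimal structure learning and conditional independence testing. arXiv:2507.05689.

Ingster,Y.I. *et al.* (2010) Detection boundary in sparse regression. *Electron. J. Stat.*, **4**, 1476–1526.

Kalisch,M. and Bühlmann,P. (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, **8**, 613–636.

Kamath,G. *et al.* (2019) Privately learning high-dimensional distributions. In: *Proceedings of COLT*.

Lauritzen,S.L. (1996) *Graphical Models*. Oxford University Press.

Mokhtarian,E. *et al.* (2021) A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.

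Nandy,P. *et al.* (2018) High-dimensional consistency in score-based and hybrid structure learning. *Ann. Stat.*, **46**, 3151–3183.

Peres,Y. and Virág,B. (2005) Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process. *Acta Math.*, **194**, 1–35.

Shalev-Shwartz,S. *et al.* (2010) Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.*, **20**, 2807–2832.

Solnon,M. *et al.* (2012) Multi-task regression using minimal penalties. *J. Mach. Learn. Res.*, **13**, 2773–2812.

Spirtes,P. *et al.* (2000) *Causation, Prediction, and Search*, 2nd edn. MIT Press.

Verma,T. and Pearl,J. (1990) Equivalence and synthesis of causal models. In: *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, pp. 220–227.

Vershynin,R. (2012) Introduction to the non-asymptotic analysis of random matrices. In: *Compressed Sensing*. Cambridge University Press, pp. 210–268.

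Verzelen,N. and Gassiat,E. (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, **24**, 3683–3710.

Wainwright,M.J. (2009) Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inf. Theory*, **55**, 5728–5741.

Wang,Y. *et al.* (2024) Optimal estimation of Gaussian (poly)trees. In: *Proceedings of AISTATS*.

Yin,J. and Li,H. (2011) A sparse conditional Gaussian graphical model for analysis of genetical genomics data. *Ann. Appl. Stat.*, **5**, 2630–2650.
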